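# CERTIFYING NON-MAXIMUM SUPPRESSION AT OPTIMAL COST: A GEOMETRIC SEPARATOR APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certifying a detector against object disappearance requires showing that an object survives Non-Maximum Suppression (NMS) throughout a region of network outputs. The existing test for this is sound but incomplete. We ask what a complete test must cost. Suppose that $n$ candidate boxes of aspect ratio at most $a$ have uncertain scores and yield at most $k$ detections. We decide safety in time

$$n^{O(\min\{\sqrt{ka},\ k/\log k\})},$$

and prove that this exponent is optimal under the Exponential Time Hypothesis (ETH), for every suppression threshold and every $a$. In terms of $n$ alone, the optimal time is $2^{\Theta(n/\log n)}$. The algorithm also handles uncertain box coordinates, at finite precision or up to a tolerance. Exact verification over real coordinate intervals is harder: its optimal exponent is $\Theta(k)$, even for nearly square boxes.

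## 1 INTRODUCTION

Object detectors such as YOLO propose thousands of boxes and prune them by NMS. A perturbation can therefore remove an object even when the network still proposes an accurate box for it. Liu et al. (2026) address this *object disappearance* threat by enclosing the likely network outputs in a hyperrectangle $\mathcal Z$. They then check that the object survives NMS everywhere in $\mathcal Z$. Such a check can give three kinds of guarantee:

1. **Sound Verification.** The answer "Safe" is always correct. The *safe set* test of Liu et al. is of this kind. It seeks an accurate box that no inaccurate box could suppress.
2. **Complete Verification.** In addition, every safe region is recognized.
3. **Verification up to a Tolerance.** The answer is either a correct "Safe" or a counterexample whose Intersection-over-Union (IoU) comparisons may err by $\delta$.

The stronger guarantees face two obstacles:

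1. **Suppression Chains.** Take three boxes in a row with decreasing scores, each conflicting only with its neighbors, and let only the third be accurate. The safe set is empty because the second box threatens the third. Yet the object survives, because the first box removes the second. Longer chains let distant boxes decide the outcome.
2. **Crossing Boxes.** Boxes of different shapes can cross without suppressing each other, so planar separator theorems do not apply.

Enumerating the possible outputs takes time $n^{O(k)}$. We show that the correct exponent is

$$e(k,a)=\min\Big\{\sqrt{ka},\ \frac{k}{\log 2k}\Big\}.$$

Our contributions are as follows:

- We give a complete verifier with exponent $O(e(k,a))$ when each candidate has finitely many nearby positions (Theorem 1). It extends to real intervals up to a tolerance (Corollary 1).
- We prove a matching lower bound for every $a$ and every large $k$, even when only scores are uncertain (Theorem 2).
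- We show that exact verification over real intervals has exponent $\Theta(k)$ (Theorem 3). For bounded aspect ratio, a tolerance therefore lowers the exponent from order $k$ to $O(\sqrt k)$.

**Remark 1.** *Our input is the region $\mathcal Z$, and no network appears in it. The lower bounds concern NMS itself and are independent of the hardness of verifying ReLU networks (Katz et al., 2017).*

## 2 RELATED WORK

**Verification of object detection.** Cohen et al. (2024) and Brückner et al. (2026) bound IoU in single-object settings. The latter leave NMS to future work. The closest work is that of Liu et al. (2026), whose problem we study. We know of no published tight time bounds for it.

**Geometric separators.** Our $\sqrt{ka}$ separator adapts the concentric-square method of Smith & Wormald (1998) and the weighted cliques of de Berg et al. (2020). Kisfaludi-Bak et al. (2019) relate fatness to running time for packing similarly sized objects. Their lower bounds require dimension at least three, and their parameterized bound loses a factor $\log k$ in the exponent.

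An interval, described by its center and length, is a point of the hyperbolic plane. A box is thus a point of a product of two such planes. Separators of order $k/\log k$ are known for products of trees (Benjamini et al., 2012) and for higher-rank Lie groups (Hume et al., 2022). Our second separator is an elementary weighted version of these bounds. Our tiling in Appendix G is a finite piece of a Diestel–Leader graph, a family that Hume et al. use for their lower bounds.

**Lower bounds under ETH.** Marx (2010) proved $n^{\Omega(k/\log k)}$ bounds for sparse constraint problems. Curticapean et al. (2024) reproved them by routing in the networks of Beneš (1964). For those problems, whether the logarithm is necessary is a well-known question. For NMS we show that it is. We borrow their routing idea, the encoding of inequalities by small displacements (Marx & Sidiropoulos, 2014), and the use of $k$-SUM as a hard problem (Pătraşcu & Williams, 2010). Our new construction realizes the routing network by suppression, with optimal size for every aspect ratio.

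## 3 PRELIMINARIES

### 3.1 BOXES AND NON-MAXIMUM SUPPRESSION

A box $u$ is an axis-parallel rectangle with center $(x_u,y_u)$, width $w_u>0$, height $h_u>0$ and area $|u|$. Its aspect ratio is its long side divided by its short side. Fix rational thresholds $\eta,\iota\in(0,1)$ and $\tau\in(0,1]$, and put $\theta=2\eta/(1+\eta)$. Two boxes *conflict* if their IoU is at least $\eta$. We use three facts:

(i1) $1-\mathrm{IoU}$ is a metric (Marczewski & Steinhaus, 1958).

(i2) $\mathrm{IoU}(u,v)\le\min(w_u,w_v)/\max(w_u,w_v)$, and likewise for heights. Indeed, if the vertical overlap is $o$, the intersection is at most $o\min(w_u,w_v)$ and the union is at least $o\max(w_u,w_v)$.

(i3) The boxes $u,v$ conflict if and only if $|u\cap v|\ge\frac\theta2(|u|+|v|)$.

An output consists of $n$ candidates, each with a box, a score and class probabilities. A candidate is *active* if its score is at least $\iota$ and its top class is that of the ground truth box $g$. NMS scans the active candidates by decreasing score and keeps each one that conflicts with no box already kept. All ties are broken by index. Other classes are processed separately and play no role. The output is *safe* if some kept box has IoU at least $\tau$ with $g$.

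### 3.2 OUTPUT REGIONS

A region $\mathcal Z$ is a product set. Candidate $i$ has a set $P_i$ of possible boxes, a score interval $[\underline c_i,\overline c_i]$, and a closed interval for each class probability. We distinguish three types:

- In a **real** region, each $P_i$ is a product of closed intervals for $x,y,w,h$. These are the hyperrectangles of Liu et al.
- In a **finite** region, each $P_i$ is an explicit list. We write $N=\sum_i|P_i|$.
- In a **score-only** region, boxes and classes are fixed. Such a region is both real and finite, with $N=n$.

The interval endpoints determine whether a candidate can be active and whether it can be inactive. We discard candidates that cannot be active, and call a candidate *forced* if it cannot be inactive.

A region has *parameters* $(k,a)$ if NMS keeps at most $k$ boxes at each of its points and all possible boxes have aspect ratio at most $a$. It is *$\rho$-local* if any two boxes in the same $P_i$ have IoU at least $\rho>0$. Score-only regions are $1$-local.

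Input numbers are rationals with at most $b$ bits. Logarithms are binary. Constants in $O(\cdot)$ depend only on the thresholds and on $\rho$.

## 4 VERIFICATION FRAMEWORK FOR NMS

**Definition 1** (NMS Verification Problem). Given $g$ and a region $\mathcal Z$ with parameters $(k,a)$, decide whether every output in $\mathcal Z$ is safe.

We first remove the scan order from the problem. Say that $i$ *may outrank* $j$ if $\overline c_i>\underline c_j$, or if $\overline c_i=\underline c_j$ and $i<j$. Throughout, $0\le\delta\le\frac12\min(\eta,1-\eta)$.

**Definition 2** (Witness). A *$\delta$-witness* is a set $W$ of candidates, with a box $u_i\in P_i$ for each $i\in W$, such that:

(w1) $\mathrm{IoU}(u_i,u_j)<\eta+\delta$ for distinct $i,j\in W$;

(w2) $\mathrm{IoU}(u_i,g)<\tau+\delta$ for $i\in W$;

(w3) for each forced $j\notin W$, there are $v\in P_j$ and $i\in W$ such that $i$ may outrank $j$ and $\mathrm{IoU}(u_i,v)\ge\eta-\delta$.

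**Proposition 1** (Exact Characterization). *The $0$-witnesses are exactly the kept sets of the unsafe outputs in $\mathcal Z$.*

Algorithm 1 searches for a witness in three parts.

**Part 1: Clustering.** Group the candidates around the detections of one NMS run.

**Part 2: Separation.** Find a few clusters whose removal splits the rest.

**Part 3: Search.** Enumerate what these clusters keep, and recurse.

---

**Algorithm 1** Witness search

**Require:** A $\rho$-local finite region, $g$, $k$ and $\delta$.
**Ensure:** A $\delta$-witness if one exists, and Safe otherwise.

1. Compute the leaders $U$, the graph $\Gamma$ and the constraints. ▷ Part 1
2. **return** the witness found by SEARCH$(U)$, or Safe if it fails.

**procedure** SEARCH$(V)$

3. Compute a separator $S$ of $\Gamma[V]$. ▷ Part 2
4. **for** each assignment of states to $S$: ▷ Part 3
   - Skip it if, together with the enclosing assignments, it violates a fully assigned constraint.
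   - If SEARCH succeeds on every component of $\Gamma[V\setminus S]$, **return** the combined assignment.
5. **return** failure.

---

## 5 VERIFICATION METHOD

All proofs appear in the Appendix.

### 5.1 CLUSTERING (PART 1)

Boxes $u,v$ are *$R$-close* if $w_u/w_v\in[1/R,R]$ and $|x_u-x_v|\le R\min(w_u,w_v)$, and the same holds vertically.

**Lemma 1** (Closeness).

*(a) If $\mathrm{IoU}(u,v)\ge\sigma>0$, then $u,v$ are $1/\sigma$-close.*

*(b) If $u,v$ are $R$-close and $v,z$ are $R'$-close, then $u,z$ are $2RR'$-close.*

*(c) For $\sigma<1$, a family of boxes with pairwise IoU below $\sigma$, all $R$-close to one box, has size bounded in terms of $R$ and $\sigma$.*

Run NMS at a point of $\mathcal Z$ where every candidate is active. Call the kept boxes *leaders*, and let $U$ be their set. Then $|U|\le k$. The *cluster* of a leader $u$ consists of its own candidate and those that it was the first to suppress. Let $N_u$ be the total length of their lists.

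A *state* of a cluster is a subset of its candidates, with chosen boxes, that satisfies (w1) and (w2). The remaining conditions of Definition 2 are constraints on these states.

**Proposition 2** (Locality). *Cluster $u$ has $(1+N_u)^{O(1)}$ states. There is a constant $R\ge4$ such that the clusters involved in any one constraint have pairwise $R$-close leaders.*

Let $\Gamma$ be the graph on $U$ that joins $R$-close leaders.

### 5.2 SEPARATION (PART 2)

**Lemma 2** (Separator). *Let $V$ be a set of pairwise non-conflicting boxes of aspect ratio at most $a$, with masses $\nu_u\ge1$ of total $M$. In time polynomial in $M$ and the input length, one can find $S\subseteq V$ with*

$$\sum_{u\in S}\nu_u^{1/4}=O(e(M,a))$$

*such that every component of the $R$-closeness graph on $V\setminus S$ has mass at most $0.99M$.*

The lemma places no restriction on box sizes. Algorithm 1 uses the masses $\nu_u=1+kN_u/N$.

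### 5.3 SEARCH AND THE GUARANTEE FOR THE ENTIRE ALGORITHM (PART 3)

**Theorem 1** (Complete Verification). *On a $\rho$-local finite region with parameters $(k,a)$, Algorithm 1 decides whether a $\delta$-witness exists in time*

$$(2+N/k)^{O(e(k,a))}\,\mathrm{poly}(N,b).$$

*With $\delta=0$ it solves the NMS Verification Problem. In particular, this problem can be solved in time $2^{O(N/\log 2N)}\,\mathrm{poly}(b)$.*

**Corollary 1** (Real Coordinates with Tolerance). *For a $\rho$-local real region and $\delta>0$, one can certify safety or return a $\delta$-witness in time $(n/\delta)^{O(e(k,a))}\,\mathrm{poly}(b)$.*

This guarantee is in the spirit of $\delta$-complete decision procedures (Gao et al., 2012).

**Remark 2.** *The proofs use $k$ only through $|U|\le k$, so a single NMS run supplies it. Also, if the network output lies in $\mathcal Z$ with probability $1-\alpha$, as in the pipeline of Liu et al., then "Safe" bounds the disappearance probability by $\alpha$.*

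## 6 LOWER BOUNDS

**Basic setting.** ETH asserts that, for some $s>0$, 3-SAT on $n_0$ variables cannot be solved in time $O(2^{sn_0})$. We use two standard consequences of the sparsification lemma (Impagliazzo et al., 2001). For some $s_0>0$, neither of the following is solvable in time $2^{s_0n_0}\mathrm{poly}(n_0)$:

- 3-coloring of $n_0$-vertex graphs of maximum degree $4$ (see Curticapean et al., 2024, Theorem 3.1);
- Subset Sum on $n_0$ positive integers with $\mathrm{poly}(n_0)$ bits, by the textbook reduction from 3-SAT.

**Computing with suppression.** An ordered pair $(u,v)$ is an *$x$-link* if the following hold:

- $\mathrm{IoU}(u,v)=\eta$;
- $y_u=y_v$ and $h_u\ne h_v$;
- both vertical sides of $v$ lie strictly to the right of the corresponding sides of $u$.

Exchanging the axes defines a *$y$-link*, which points upward.

**Definition 3** (Frame and Program). A *frame* is a finite set of boxes such that:

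(f1) every conflicting pair is a link, in one order;

(f2) each box has at most one incoming link of each type;

(f3) exactly one box, the *sink*, has no outgoing link, and its top side is strictly the highest.

A *program* gives each box $u$ a list $A_u\subseteq\{-D,\dots,D\}^2$, where $D\ge1$, and marks each link *live* or *dead*. A *solution* chooses $(\sigma_u^x,\sigma_u^y)\in A_u$ for every $u$, so that $\sigma_u^\star\le\sigma_v^\star$ on each live $\star$-link $(u,v)$, for $\star\in\{x,y\}$.

**Lemma 3** (Simulation). *From a program on a frame with $K$ boxes, one can construct in polynomial time a box $g$ and a score-only region that is unsafe exactly when the program has a solution. The region has $\sum_u(|A_u|+1)$ candidates, all translates of frame boxes. NMS keeps exactly $K$ of them at every point.*

**Optimality of the verifier.** We apply Lemma 3 to a frame made of superimposed layers of differently shaped boxes.

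**Theorem 2** (Matching Lower Bound). *Assume ETH. There are constants $\kappa>0$ and $k_0$ such that, for every fixed $k\ge k_0$ and $a\ge1$, no algorithm verifies score-only regions with parameters $(k,a)$ in time $n^{\kappa e(k,a)}\,\mathrm{poly}(b)$.*

*With unrestricted parameters, the score-only problem is coNP-complete, and under ETH it cannot be solved in time $2^{o(n/\log n)}\,\mathrm{poly}(b)$.*

**The role of the tolerance.** Real coordinates let a chain of boxes add long integers exactly. As a result, Corollary 1 has no exact counterpart.

**Theorem 3** (Exact Real Coordinates). *Real regions can be verified in time $n^{O(k)}\,\mathrm{poly}(b)$. Under ETH there is $\kappa>0$ such that time $n^{\kappa k}\,\mathrm{poly}(b)$ is impossible for every sufficiently large fixed $k$. This holds even for $\rho$-local regions of aspect ratio at most $a$, for any fixed $\rho<1$ and $a>1$.*

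## 7 CONCLUSION

Under ETH, complete NMS verification at finite precision has exponent $\Theta(e(k,a))$. This is of order $\sqrt k$ for boxes of bounded aspect ratio. It grows as $\sqrt a$ with elongation and saturates at order $k/\log k$. Exact real coordinates raise it to $\Theta(k)$.

**Limitations and Future Directions:** These are worst-case results. The constants are large, and we have not implemented the algorithm. The hard instances have IoU values close to the thresholds, and we do not claim that trained detectors produce them. The upper bounds concern product regions and standard NMS without an output cap. Extending them to regions refined by deleting balls, as in Liu et al., remains open.

# A APPENDIX

- **Sections B–E** establish the verifier and its running time.
- **Section F** simulates programs by NMS.
- **Section G** proves the matching lower bound.
- **Section H** treats exact real coordinates.

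## B THE PROOF OF PROPOSITION 1

The kept set of an unsafe output satisfies (w1) and (w2). A forced candidate outside this set was suppressed by an earlier kept candidate, which gives (w3).

Conversely, take a $0$-witness. Make each $i\in W$ active, with box $u_i$ and score $\overline c_i$. Make all other unforced candidates inactive. Give each forced $j\notin W$ the score $\underline c_j$ and the box supplied by (w3).

By induction along the scan, NMS keeps exactly $W$. Each member is kept by (w1), and each other active candidate is preceded by a conflicting member. The output is unsafe by (w2). ∎

## C THE PROOFS OF LEMMA 1 AND PROPOSITION 2

*Proof of Lemma 1.* For (a), the side ratios follow from (i2). The boxes intersect, so $|x_u-x_v|\le\max(w_u,w_v)\le\min(w_u,w_v)/\sigma$.

For (b), the side ratios multiply, and $|x_u-x_z|\le Rw_u+R'w_v\le2RR'w_u$. The same bound holds with $w_z$ in place of $w_u$. The vertical statements are identical.

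For (c), translate and rescale the axes so that the common box is the unit square. The boxes $R$-close to it form a compact set in the metric (i1). Cover this set by finitely many sets of diameter at most $1-\sigma$. Each contains at most one member of the family. ∎

We record one consequence. Consider pairwise non-conflicting boxes with widths in $[w,2w]$, heights in $[h,2h]$ and centers in an $X\times Y$ rectangle. Applying (c) to each cell of a $w\times h$ grid shows that their number is

$$O\big((1+X/w)(1+Y/h)\big).\tag{1}$$

*Proof of Proposition 2.* By (a) and (b), every box listed in a cluster is $R_0$-close to its leader, where $R_0=2/(\rho\eta)$. Since $\eta+\delta\le(1+\eta)/2<1$, part (c) bounds the size of a state by a constant. This gives the number of states.

If boxes from two clusters have IoU at least $\eta/2$, their leaders are $R_1$-close, where $R_1=8R_0^2/\eta$. Only such clusters can jointly violate (w1). Condition (w3) for $j$ involves only clusters whose leaders are $R_1$-close to the leader of $j$. Hence $R=2R_1^2$ suffices. ∎

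## D THE PROOF OF LEMMA 2

Call $\sum_{u\in S}\nu_u^{1/4}$ the *cost* of $S$. We give two random constructions, each with polynomially many outcomes. The algorithm lists all outcomes and takes the cheapest. Rounding the fourth roots up for this comparison loses at most a factor of two. For bounded $M$ we take $S=V$, so assume that $M$ is large.

**Part One: cost $O(\sqrt{Ma})$.** Let $s(u)$ be the long side of $u$, and put $f_o(u)=\max_{p\in u}\|p-o\|_\infty$. Among all box centers $o$ and radii $\varrho$ for which $\{u:f_o(u)\le\varrho\}$ has mass at least $M/100$, choose a pair with the least $\varrho$. Scale uniformly so that $\varrho=1$, and write $f=f_o$. For $t$ uniform in $[1,2]$, set

$$S_t=\{u:\ t-2Rs(u)<f(u)\le t\}.$$

If $u,v$ are $R$-close, then $f(v)\le f(u)+2Rs(u)$. Deleting $S_t$ therefore disconnects $\{f\le t\}$ from $\{f>t\}$. The latter set has mass at most $0.99M$.

A surviving box with $f\le t$ has $s(u)\le1/R\le1/4$, and its center lies in a square of side $4$ about $o$. Divide that square into $64$ squares of side $1/2$. The survivors centered in one small square all satisfy $f_{o'}\le5/8$, where $o'$ is the center of any one of them. By minimality of $\varrho$, their mass is below $M/100$. So the inner survivors have mass at most $0.64M$.

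To bound the cost, let $V_j$, for $j\ge0$, consist of the boxes with $f\le2$ and $2^{1-j}<s(u)\le2^{2-j}$. Summing (1) over the dyadic ranges of the short side gives $|V_j|=O(a4^j)$. By Hölder's inequality, the cost of $V_j$ is at most $\min\{M,|V_j|^{3/4}M^{1/4}\}$. Each member of $V_j$ lies in $S_t$ with probability $O(2^{-j})$. The expected cost is thus

$$O\Big(\sum_{j\ge0}\min\{M2^{-j},\ a^{3/4}M^{1/4}2^{j/2}\}\Big)=O(\sqrt{Ma}),$$

because the two geometric sequences cross at $2^j=\sqrt{M/a}$.

**Part Two: cost $O(M/\log M)$.** First delete all boxes of mass above $\sqrt M$. This costs at most $M^{3/4}$.

Put $p=\lfloor(\log M)/13\rfloor$. Choose $\xi\in\{0,\dots,p-1\}$ and $\zeta\in\{0,\dots,2^p-1\}$ independently and uniformly. Divide the widths into bands $[\omega,2^p\omega)$, where $\log\omega\in\xi+p\mathbb Z$. For the band starting at $\omega$, cut the $x$-axis at the points $2^p\omega(\zeta+2^p\mathbb Z)$. Delete $u$ in either of two cases:

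- The interval $[w_u/R,Rw_u]$ is not contained in one band. This has probability $O(1/p)$.
- The point $x_u$ is within $Rw_u$ of a cut for the band of $u$. This has probability at most $(2R+1)2^{-p}$.

Do the same for heights and the $y$-axis. Since $\nu_u^{1/4}\le\nu_u$, the expected cost of these deletions is $O(M/p)$.

In each direction, $R$-close survivors share their band and lie between the same two consecutive cuts. A band consists of $p$ dyadic ranges, and its cuts are $4^p\omega$ apart. By (1), a component has $O(p^216^p)=O(M^{6/13})$ boxes. This is at most $\sqrt M/2$ for large $M$, so the component has mass at most $M/2$. ∎

## E THE PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* By Proposition 2, the clusters of each constraint form a clique in $\Gamma$. A clique meets at most one of the components left by a separator. The recursive calls are therefore independent, and each constraint becomes fully assigned along one branch of the recursion. Hence the search succeeds exactly when a $\delta$-witness exists.

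The masses $\nu_u=1+kN_u/N$ sum to at most $2k$. Also $1+N_u\le(1+N/k)\nu_u$, so

$$\log(1+N_u)=O\big(\nu_u^{1/4}\log(2+N/k)\big).$$

By Proposition 2 and Lemma 2, a call on mass $M$ enumerates $(2+N/k)^{O(e(M,a))}$ assignments.

For $1\le M\le2k$ we have $e(M,a)=O(\sqrt{M/k}\,e(k,a))$. Masses shrink by a factor $0.99$ at each level, so the exponents along a branch sum to $O(e(k,a))$. The tree of sets passed to SEARCH is independent of the states and has $O(N)$ nodes. This proves the time bound.

Proposition 1 gives completeness for $\delta=0$. Taking $k=N$ gives the last claim. ∎

*Proof of Corollary 1.* By locality and Lemma 1(a), the ranges of $x$ and $w$ in $P_i$ have length at most $1/\rho$ times the least width in $P_i$. The same holds vertically. A grid with $O(1/\delta)$ values per coordinate therefore gives a list $P_i'\subseteq P_i$ of size $O(\delta^{-4})$ that comes within distance $\delta/2$ of every box of $P_i$ in the metric (i1).

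Rounding boxes to these lists changes each IoU by at most $\delta$. It thus turns any $0$-witness of $\mathcal Z$ into a $\delta$-witness of the finite region. Apply Theorem 1 to that region. If it has no $\delta$-witness, $\mathcal Z$ is safe. Otherwise, the witness found is also a $\delta$-witness of $\mathcal Z$. ∎

## F THE PROOF OF LEMMA 3

Let $(u,v)$ be an $x$-link. Translating $v$ by a small vector $(s,t)$ changes the intersection area by exactly $-s\min(h_u,h_v)$. By (i3), the conflict disappears if and only if $s>0$. For a $y$-link, the condition is $t>0$.

Links strictly increase the sum of the center coordinates. They therefore admit a topological numbering $\pi$ by $1,\dots,K$, and every box has a directed path to the sink. By (f2), the $\star$-links leading backward from $u$ form a single path. Let $d_u^\star<K$ be the number of dead links on it.

**Candidates.** For each $\sigma\in A_u$, create a *regular copy* of $u$ with levels $\Lambda^\star=\sigma^\star+2Dd_u^\star$. Also create an *alarm copy* with both levels equal to $2DK$, which exceeds every regular level. Translate each copy by

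$$\epsilon\,\big(K\Lambda^x+\pi(u),\ K\Lambda^y+\pi(u)\big).$$

Choose $\epsilon>0$ small enough that:

- copies of one box conflict pairwise;
- copies of distinct unlinked boxes do not conflict;
- the translation rule above applies to every link;
- every copy of the sink has a higher top side than every copy of another box.

This requires preserving finitely many strict inequalities of bounded degree. So $\epsilon$ needs only polynomially many bits in $\log K$, $\log D$ and the bit length of the frame coordinates.

On a $\star$-link $(u,v)$ we have $0<\pi(v)-\pi(u)<K$. Copies of $u$ and $v$ are therefore non-conflicting exactly when $\Lambda_u^\star\le\Lambda_v^\star$. For regular copies, this always holds on a dead link, and it means $\sigma_u^\star\le\sigma_v^\star$ on a live link.

**Scores.** Give every candidate the class of $g$. Give all copies of $u$ the same nondegenerate score interval inside $(\iota,1)$. Choose these intervals disjoint and decreasing in $\pi(u)$.

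When the scan reaches the copies of $v$, the alarm copy conflicts with no box kept so far. Hence exactly one copy of $v$ is kept. A kept alarm suppresses all regular copies of each successor, so alarms propagate to the sink. Thus, if the sink's alarm is not kept, all kept copies are regular and form a solution. Conversely, given a solution, give each of its copies a higher score than the other copies of the same box. NMS then keeps exactly these copies.

**Ground truth.** Let $f$ be the sink's alarm copy. Extend $f$ upward to a box $g$ of area $|f|/\tau$. Then $\mathrm{IoU}(f,g)=\tau$. Every other candidate has a lower top side than $f$, so it meets $g$ in area less than $|f|$ and has IoU below $\tau$. An output is therefore safe exactly when $f$ is kept. ∎

## G THE PROOF OF THEOREM 2

Let $H$ be a graph with $n_0$ vertices and maximum degree $4$. For an integer $m$, we build a program with lists of size $2^{O(\lceil n_0/m\rceil)}$ that is solvable exactly when $H$ is 3-colorable. Section G.2 does this with $O(m^2)$ squares. Sections G.3–G.5 do it with $O(m\log m+m^2/a)$ boxes of aspect ratio at most $a$.

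Unless stated otherwise, links are dead and list coordinates are $0$.

### G.1 ROWS, CHESSBOARDS AND RINGS

A *row* is a sequence of boxes centered on a horizontal line, in which consecutive shapes $w\times h$ and $w'\times h'$ have center distance

$$\frac{w+w'}2-\frac{\theta(wh+w'h')}{2\min(h,h')}.\tag{2}$$

Let $\lambda$ be this distance for squares of sides $1$ and $1+\gamma$. The *chessboard* has, for each $(i,j)\in\mathbb Z^2$, a square centered at $(\lambda i,\lambda j)$. Its side is $1$ if $i+j$ is even and $1+\gamma$ otherwise.

**Lemma 4.** *The following hold for a sufficiently small rational $\gamma\in(0,1)$ depending only on $\eta$.*

*(a) Consider a row in which consecutive widths, and consecutive heights, differ by a factor of at most $1+\gamma$, and consecutive heights are distinct. Consecutive boxes form $x$-links, and no other pairs conflict.*

*(b) In the chessboard, lattice neighbors form links, and no other pairs conflict.*

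*Proof.* Let $\gamma\to0$. After normalizing the axes, any fixed number of consecutive boxes of a row converge, uniformly over all rows, to unit squares with spacing $1-\theta$. So for small $\gamma$ both vertical sides move strictly to the right, and (2) and (i3) give IoU exactly $\eta$ between neighbors.

In the limit, boxes $i\ge2$ steps apart meet in area $\max\{0,1-i(1-\theta)\}<\theta$. At $i_0=\lceil2/(1-\theta)\rceil$ steps they are separated by a gap. For $2\le i\le i_0$, these strict inequalities persist for small $\gamma$. Boxes more than $i_0$ steps apart are disjoint because the left sides increase. This proves (a).

For (b), it remains to consider squares that differ in both lattice coordinates. In the limit they meet in area at most $\theta^2<\theta$, and only boundedly many relative positions can intersect. ∎

Fix this $\gamma$. Stretching either axis preserves IoU and links.

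A *ring* consists of the chessboard boxes on the boundary of a lattice rectangle, with the links along the boundary live. It has states numbered by integers $s\in\{1,\dots,D\}$. Each of its boxes has one list entry per state, with

$$\sigma^y=s\ \text{(left)},\qquad\sigma^x=s\ \text{(top)},\qquad\sigma^y=-s\ \text{(right)},\qquad\sigma^x=-s\ \text{(bottom)}.$$

The live links say that $s$ never decreases clockwise. They are therefore satisfied exactly when all boxes of the ring choose the same state. At a non-corner box, the other coordinate may be set to any function of $s$ with values in $\{-D,\dots,D\}$.

### G.2 SQUARE BOXES

The chessboard boxes indexed by $\{1,\dots,2m\}^2\cup\{(2m,2m+1)\}$ form a frame with $4m^2+1$ boxes. Split the vertices of $H$ evenly into $m$ parts. For $i=1,\dots,m$, put a ring on the boundary of $[i,i+m]^2$. Its states are the proper 3-colorings of part $i$.

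Rings $i<j$ meet only at $(j,i+m)$ and $(i+m,j)$. At each of these boxes, one ring uses $\sigma^x$ and the other uses $\sigma^y$. There, list exactly the pairs of states that properly color the edges between the two parts. This program is solvable exactly when $H$ is 3-colorable. Its lists have size at most $9^{\lceil n_0/m\rceil}$.

### G.3 THE LAYERED CONSTRUCTION

Fix an integer $B>2/\eta$. Assume $a\ge B^2$, and let $r\ge1$ be the largest integer with $B^{2r}\le a$. Let $m=B^{2L}$ with $L\ge1$.

**Layers.** For $-L\le\ell\le L$, layer $\ell$ is a chessboard stretched by the factors

$$w_\ell=\min(B^\ell,B^{2r-\ell}),\qquad h_\ell=\min(B^{-\ell},B^{2r+\ell}).$$

Its boxes have aspect ratio at most $B^{2r}$. From one layer to the next, each factor is multiplied or divided by $B$.

Let $G$ be a large even constant. In layer $\ell$, one *unit* is $G\lambda B^\ell$ horizontally and $G\lambda B^{-\ell}$ vertically. A unit is an even number of lattice steps, at least $G$. So each point with integer coordinates in units carries a box of shape $w_\ell\times h_\ell$. We now draw segments in these coordinates, and retain the boxes centered on them.

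**Tiles.** Layer $\ell$ has $m$ tiles $(\ell,\alpha,\beta)$, where $0\le\alpha<B^{L-\ell}$ and $0\le\beta<B^{L+\ell}$. A tile measures $4B\times6B^2$ units and has origin $(4B\alpha,6B^2\beta)$. The tilings of all layers reach the same actual height, which we call the *ceiling*.

For $\ell<L$ and $0\le j<B$, the $j$-th *successor* of the tile is $(\ell+1,\lfloor\alpha/B\rfloor,B\beta+j)$. Put $i=\alpha\bmod B$ and $y^*=6B(B-1)+3i+3$. Relative to the origin of the tile, draw:

- a ring on the boundary of $[4B-3,4B-2]\times[0,y^*]$;
- if $\ell>-L$, *inputs* $[4i',4B-3]\times\{B(3i'+q)\}$, for $0\le i'<B$ and $q=1,2,3$;
- if $\ell<L$, *outputs* $[4B-2,4B-1]\times\{6Bj+3i+q\}$, for $0\le j<B$ and $q=1,2,3$.

Note that $3B^2<y^*\le6B^2-3B$. Inputs meet the left side of the ring, and outputs leave its right side. The only attachment at a corner is the output with $j=B-1$ and $q=3$, which leaves the top right corner.

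Layer $L$ is a single column of tiles. There, also draw the line $x=4B-2$ from height $0$ to the ceiling.

**Connectors.** We join output $(j,q)$ of a tile to input $(i,q)$ of its $j$-th successor. These segments lie at the same height, since

$$B^{-\ell}(6B^2\beta+6Bj+3i+q)=B^{-\ell-1}\big(6B^2(B\beta+j)+B(3i+q)\big).$$

In units of layer $\ell$, the output ends at $x=4B\alpha+4B-1$ and the input starts at $x=4B\alpha$. The difference is the same for all such pairs between these two layers.

Extend each output to the right by a row whose shapes interpolate linearly from $(w_\ell,h_\ell)$ to $(w_{\ell+1},h_{\ell+1})$ in $\lceil B/\gamma\rceil$ steps. Call its intermediate boxes a *connector*. Their aspect ratios are at most $B^{2r}$. All these rows between the two layers have the same length. Hence one horizontal translation of layer $\ell+1$ makes the last box of every row coincide with the first box of its input. Apply these translations in increasing order of $\ell$.

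**Size.** A tile and its connectors use $O(B^\ell/w_\ell+B^{-\ell}/h_\ell)=O(1+B^{2|\ell|-2r})$ boxes. The total is

$$K=O(mL+m^2B^{-2r})=O(m\log m+m^2/a).\tag{3}$$

### G.4 THE CONSTRUCTION IS A FRAME

Lemma 4(b) handles pairs within one layer. Lemma 4(a) handles pairs within one row formed by an output, its connector and its input. We show that no other pair conflicts.

Give layer $\ell$ the index set $\{\ell\}$, and give each connector leaving it the index set $\{\ell,\ell+1\}$.

**Intersecting index sets.** In each of its two layers, a connector stays within a bounded number of lattice steps of its endpoint. This bound is independent of $G$. The endpoint is an integer point, and the only drawn segment at distance less than one unit from it is the attached segment. Different connectors have different endpoints. So for large $G$, a connector is disjoint from all boxes of these layers outside its own row, and from every other connector that shares a layer with it.

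**Disjoint index sets.** Let the sets be $I$ and $I'$, with $\max I<\min I'$. There are three cases:

- If $\max I'\le r$, the widths differ by a factor of at least $B/(1+\gamma)>1/\eta$.
- If $\min I\ge-r$, the heights differ by at least the same factor.
- Otherwise $\max I\le-r$ and $\min I'\ge r$. The width-to-height ratios are then $B^{-2r}$ and $B^{2r}$, so the widths or the heights differ by a factor of at least $B^{2r}$.

In each case (i2) excludes a conflict. This proves (f1), and (f2) is immediate from the drawing.

From any box, we can follow links rightward or upward to a ring, and then to the top right corner of that ring. This corner leads to the next layer or, in layer $L$, up to the ceiling. The box centered on the ceiling is therefore the only sink. Apart from the vertical line leading to it, each drawing stays at least one unit below the ceiling. For large $G$ the sink has the highest top side, which proves (f3).

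### G.5 THE PROGRAM

Orient the edges of $H$, and give each edge a tail token and a head token. Distribute the vertices evenly among the $m$ tiles of layer $-L$, and start each token at the tile of its vertex. Put $t=4\lceil n_0/m\rceil$. We move the tokens through the layers along successors, maintaining two properties:

1. Each tile holds at most $t$ tail tokens and at most $t$ head tokens.
2. The two tokens of an edge lie in tiles with the same $\beta$.

Both hold in layer $-L$, where $\beta=0$. To advance, group the tiles of a layer into families of $B$ tiles that have the same successors. Form a bipartite multigraph on two copies of the set of families. Each edge of $H$ joins the family of its tail token to the family of its head token.

This multigraph has maximum degree at most $Bt$. By König's edge-coloring theorem, its edges split into $Bt$ matchings, computable in polynomial time. Divide the matchings into $B$ groups of $t$. Send both tokens of each edge in group $j$ to the $j$-th successors of their tiles. Both properties persist. In layer $L$ the value $\beta$ determines the tile, so the two tokens of every edge meet.

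The states of a tile's ring are the 3-colorings of the tokens that pass through the tile. In layer $-L$, tokens of the same vertex must agree. In layer $L$, the two tokens of an edge must differ. There are at most $D=9^t$ states.

Let $T'$ be a successor of $T$. Number the colorings of the tokens that move from $T$ to $T'$. For a state $s$ of either tile, let $\varphi(s)\le D$ be the number of its restriction to these tokens. Three horizontal paths, $q=1,2,3$, join the two rings. Make the first two live, and give their inner boxes the list $\{-D,\dots,D\}\times\{0\}$. At both ring ends, set $\sigma^x=\varphi(s)$ on the first path and $\sigma^x=-\varphi(s)$ on the second.

These paths can be satisfied exactly when the two rings agree on their shared tokens. Hence the program is solvable exactly when $H$ is 3-colorable. Its lists have size at most $2\cdot9^t+1$.

### G.6 CHOICE OF PARAMETERS

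Fix $a\ge1$ and a large $k$. If $a<B^2$, use Section G.2 with $m=\lfloor\sqrt{k-1}/2\rfloor$. Otherwise, take the largest power $m$ of $B^2$ for which the bound (3) is at most $k$. In both cases $K\le k$ and $m\ge e(k,a)/C$, where $C$ depends only on $\eta$.

Lemma 3 gives a region with parameters $(k,a)$, with $n\le k\,2^{O(\lceil n_0/m\rceil)}$ and $b=\mathrm{poly}(n_0)$. A verifier with time $n^{\kappa e(k,a)}\mathrm{poly}(b)$ would decide 3-colorability in total time

$$2^{O(\kappa+1/m)\,n_0}\,\mathrm{poly}(n_0).$$

The constant in the exponent is independent of $k$ and $a$. For small $\kappa$ and large $k_0$, this contradicts ETH.

For unrestricted parameters, take the least $m=B^{2L}\ge n_0$ and set $a=m$. Then $t=4$, $n=O(n_0\log n_0)$, and the reduction runs in polynomial time. This proves coNP-hardness and excludes time $2^{o(n/\log n)}\mathrm{poly}(b)$ under ETH. Membership in coNP follows from Proposition 1. ∎

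## H THE PROOF OF THEOREM 3

**Part One: upper bound.** We may assume $k\le n$. By Proposition 1, it suffices to try each set $W$ of at most $k$ candidates.

The statement that some $v\in P_j$ conflicts with $u_i$ is a fixed first-order formula in the four coordinates of $u_i$ and the eight endpoints of $P_j$. By real quantifier elimination, it has a fixed quantifier-free equivalent. Thus (w1)–(w3) form a Boolean combination of $O(nk)$ polynomial inequalities of bounded degree in at most $4k$ variables.

Satisfiability of a formula of size $s$ in polynomial inequalities of bounded degree, in $p$ real variables, is decidable in time $s^{O(p)}\mathrm{poly}(b)$ (Renegar, 1992). The total time is $n^{O(k)}\mathrm{poly}(b)$.

**Part Two: lower bound.** Take a Subset Sum instance with $n_0$ numbers, total $D$ and target $0\le T\le D$. Split the numbers evenly into $m$ groups. Let $V_j$ be the set of subset sums of group $j$.

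Take the chessboard boxes at the following lattice points:

- the lower row $(i,0)$ and the upper row $(i,2)$, for $0\le i\le2m+2$;
- the points $(2j,1)$, for $1\le j\le m+1$;
- the sink $(2m+2,3)$.

They form a frame with $K=5m+8$ boxes. For $1\le j\le m$, give the three boxes in column $2j$ the list $\{0\}\times V_j$, and make the two links between them live. All other links are dead, and all other lists are $\{(0,0)\}$. Apply the construction of Lemma 3.

Now modify the regular copies in the two rows, using a small $\epsilon'>0$:

- In the upper row, replace each horizontal offset by the interval $[0,\epsilon'(T+1)]$. For $1\le j\le m$, widen the copy of $(2j,2)$ with value $v$ by $\epsilon'v/(1-\theta)$.
- In the lower row, use the interval $[0,\epsilon'(mD-T+1)]$. For $1\le j\le m$, widen the copy of $(2j,0)$ with value $v$ by $\epsilon'(D-v)/(1-\theta)$.

Take $\epsilon'$ to be a sufficiently small constant multiple of $\epsilon/(mD)$. Across a $y$-link, or across an $x$-link involving an alarm, the relevant offsets still differ by at least $\epsilon$, with the same sign as before. The widenings are much smaller than this. So the only conflicts that change are those between regular copies of consecutive row boxes. As before, NMS keeps one copy of each frame box, and the region is unsafe exactly when pairwise non-conflicting regular copies can be chosen and positioned.

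Each widened box is a unit square whose two row neighbors are taller. Widen it by $\mu$, and let the horizontal offset increase by $s$ along one of its two $x$-links. The intersection area changes by $\mu/2-s$, and the sum of the areas changes by $\mu$. By (i3), the copies are non-conflicting exactly when

$$s>(1-\theta)\mu/2.$$

On the other links of the rows, the condition is $s>0$.

Let $v_j$ and $v_j'$ be the values chosen in the upper and lower rows. The upper row can be positioned exactly when $\epsilon'\sum_jv_j<\epsilon'(T+1)$, that is, when $\sum_jv_j\le T$. Similarly, the lower row can be positioned exactly when $\sum_jv_j'\ge T$. Column $2j$ can be completed exactly when $v_j'\le v_j$. Together these conditions give

$$T\le\sum_jv_j'\le\sum_jv_j\le T.$$

Conversely, any solution of the Subset Sum instance satisfies all of them with $v_j'=v_j$. So the region is unsafe exactly when the instance is solvable.

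Choose $m=\lfloor(k-8)/5\rfloor$. Then $n\le k(2^{\lceil n_0/m\rceil}+1)$ and $b=\mathrm{poly}(n_0)$, and the calculation of Section G.6 excludes time $n^{\kappa k}\mathrm{poly}(b)$. Finally, taking $\epsilon$ small makes the region $\rho$-local and keeps all aspect ratios at most $a$. ∎
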